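# COST APPROXIMATION WITH ASYMMETRIC MAPPINGS: A SHARP ANGLE CRITERION, AND OPTIMAL ACCELERATION FOR AFFINE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost approximation algorithm solves a monotone variational inequality by repeatedly replacing its cost mapping $F$ with a strongly monotone mapping $\Phi$. We analyze it for a fixed $\Phi$ when neither mapping need be a gradient. Asymmetry is measured by an angle in $[0,\pi/2]$, which is zero for gradients of convex functions and is the angle of the numerical range for affine mappings. Let $\theta$ be the sum of the angles of $F$ and $\Phi$.

If both mappings are strongly monotone and Lipschitz continuous and $\theta<\pi/2$, then the algorithm converges globally and linearly once $\Phi$ is scaled up sufficiently. For every $\theta\in[\pi/2,\pi)$ there are linear examples in which no nonnegative step lengths give convergence.

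For suitably scaled affine $\Phi$, Lipschitz continuous $F$ on $\Re^n$, and both angles below $\pi/2$, we give a step length rule with memory whose gap after $N$ subproblems is $O(N^{-\gamma})$, where $\gamma=2-2\theta/\pi$. With restarts, it solves strongly monotone problems of condition number $\kappa$ with $O(\kappa^{1/\gamma}\log(1/\varepsilon))$ subproblems. In high dimension, both orders are optimal among deterministic methods that observe only subproblem solutions. Taking $\Phi$ to be a multiple of the identity determines the first-order complexity of a scale of problem classes lying between convex minimization ($N^{-2}$) and monotone variational inequalities ($N^{-1}$).

**Key words.** cost approximation, variational inequalities, asymmetric mappings, matrix splitting, acceleration, lower complexity bounds

**AMS subject classifications.** 90C33, 47H05, 65K15, 90C60

## 1. Introduction.

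Let $u:\Re^n\mapsto\Re\cup\{+\infty\}$ be a closed proper convex function, and let $F:\Re^n\mapsto\Re^n$ be continuous and monotone. We study the *generalized equation*

$$[\mathrm{GE}]\qquad F(x^*)+\partial u(x^*)\ni0,$$

whose solution set $\Omega$ is assumed to be nonempty. If $F=\nabla f$, this is the problem of minimizing $T:=f+u$. If $u$ is an indicator function, it is a variational inequality, such as a complementarity problem or a traffic equilibrium problem with asymmetric costs.

We write $m_\Pi$ and $M_\Pi$ for the moduli of strong monotonicity and Lipschitz continuity of a mapping $\Pi$. Positive definite matrices need not be symmetric. Accuracy is measured by

$$G(y,z):=F(z)^{\mathrm T}(y-z)+u(y)-u(z),\qquad y,z\in\operatorname{dom}u.$$

By Minty's lemma, $y\in\Omega$ if and only if $G(y,z)\le0$ for all $z$. The supremum over $z$ in a ball is the usual *gap* of $y$. Note that $G$ is convex in $y$, and that $G(y,x^*)\ge0$ for $x^*\in\Omega$.

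The cost approximation (CA) algorithm of Patriksson [Pat98] replaces $F$, in each iteration, by a monotone mapping $\Phi$. A distinctive feature of that framework is that $\Phi$ need not be a gradient, so that Gauss–Seidel and other matrix splitting methods are included. The analysis in [Pat98] takes $F$ to be a gradient and uses $T$ as a merit function. The auxiliary problem principle [Coh88, ZhM96] takes $\Phi$ to be a gradient and uses its Bregman distance. When neither mapping is a gradient, both functions are unavailable. The results known to us then rely on contraction estimates, on a match between the asymmetric parts of the two mappings, or on an additional projection step (see section 5.2).

This paper asks how much asymmetry the algorithm tolerates, and what the asymmetry costs. Both questions are answered in terms of the sum $\theta$ of two angles, one attached to $F$ and one to $\Phi$ (Definition 2.1).

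* For strongly monotone, Lipschitz continuous mappings and a sufficiently scaled, fixed $\Phi$, the algorithm converges linearly if $\theta<\pi/2$. It may fail as soon as $\theta\ge\pi/2$ (Theorems 4.1 and 4.2).
* If $\Phi$ is affine and sufficiently scaled, and each angle is below $\pi/2$, then letting the step along each direction change with its age gives a gap of order $N^{-(2-2\theta/\pi)}$. This holds on both sides of the threshold $\theta=\pi/2$ (Theorem 4.3).
* In high dimension, no deterministic method that sees only subproblem solutions has a better exponent (Theorem 4.5).

To our knowledge, the last two statements are new even for projection methods. In that case they connect the rate $N^{-2}$ of Nesterov [Nes83] with the rate $N^{-1}$ of Nemirovski [Nem04].

## 2. The cost approximation algorithm.

**2.1. The subproblem phase.** Fix a continuous, strongly monotone mapping $\Phi:\Re^n\mapsto\Re^n$. The subproblem at $x\in\Re^n$ is to find $y$ with

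$$[\mathrm{GE}_\Phi]\qquad \Phi(y)+\partial u(y)+F(x)-\Phi(x)\ni0.$$

Since $\Phi+\partial u$ is maximal and strongly monotone, there is exactly one solution $Y(x)$. We have $Y(x)=x$ if and only if $x\in\Omega$.

**2.2. The updating phase.** In the classical algorithm, a step $\ell_s$ is taken along the direction $d^s=Y(x^s)-x^s$ and is never changed. We allow it to be revised in later iterations, as described in Table 1. The classical algorithm is the case $\ell_{t,s}=\ell_s$.

TABLE 1. *The CA algorithm with revisable steps.*

| Step | Action |
|---|---|
| **0** (Initialization) | Choose $x^1\in\Re^n$ and set $t:=1$. |
| **1** (Direction) | Compute $y^t:=Y(x^t)$ and $d^t:=y^t-x^t$. |
| **2** (Step lengths) | Choose $\ell_{t+1,s}$ for $s=1,\dots,t$. |
| **3** (Update) | Set $x^{t+1}:=x^1+\sum_{s\le t}\ell_{t+1,s}d^s$, increase $t$ by one, and return to Step 1. |

**2.3. The angle of a monotone mapping.** Bold letters denote finite sequences $\mathbf v=(v^1,\dots,v^N)$ of vectors. An $N\times N$ matrix acts on the iteration index:

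$$(Q\mathbf v)^t:=\sum_sQ_{ts}v^s,\qquad \langle\mathbf p,\mathbf v\rangle:=\sum_t(p^t)^{\mathrm T}v^t.$$

Mappings act on sequences term by term, and a single vector is identified with a constant sequence.

A real square matrix is *dominant* if its off-diagonal entries are nonpositive and all its row sums and column sums are nonnegative. Let $\Sigma_\phi:=\{\mu\in\mathbb C\mid|\arg\mu|\le\phi\}\cup\{0\}$. A matrix $Q$ is *$\phi$-sectorial* if $\zeta^*Q\zeta\in\Sigma_\phi$ for every complex vector $\zeta$.

DEFINITION 2.1 (angle). *Let $\vartheta\in[0,\pi/2]$. A mapping $\Pi:\Re^n\mapsto\Re^n$ has angle at most $\vartheta$ if*

$$\langle\Pi(\mathbf x)-\Pi(z),\,Q(\mathbf x-z)\rangle\ge0\tag{1}$$

*for every dominant $(\pi/2-\vartheta)$-sectorial matrix $Q$, of any order, and all $\mathbf x$ and $z$.*

Lemma 3.1 shows how to bound the angle in practice.

*Remark* 2.1. Dominant matrices, usually called doubly hyperdominant, come from absolute stability theory [WiB68, ZaF68]. There, (1) is used for gradients of convex functions [SaK00], and it was brought into the analysis of optimization methods in [LRP16]. Definition 2.1 admits asymmetric mappings by restricting $Q$. Older notions lying between monotonicity and cyclic monotonicity include $k$-cyclic monotonicity [Asp70] and angle-boundedness [BrB75]. We do not claim that they are equivalent to ours for nonlinear mappings. □

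**2.4. Conventions and assumptions.** Throughout, $\Phi$ and $F$ have angles at most $\theta_\Phi$ and $\theta_F$, where $\theta_\Phi,\theta_F\in[0,\pi/2)$. We set

$$\theta:=\theta_\Phi+\theta_F,\qquad\alpha:=1-\frac{2\theta_\Phi}{\pi},\qquad\beta:=1-\frac{2\theta_F}{\pi},\qquad\gamma:=\alpha+\beta=2-\frac{2\theta}{\pi}.$$

Our scaling conditions require $c\Phi-F$ to be monotone for a specified $c>0$. This holds if $M_F\le c\,m_\Phi$. For Lipschitz continuous $F$ it can therefore be arranged by multiplying $\Phi$ by a constant, which does not affect its angle.

If $\Phi(x)=Bx$, we write $\|x\|_B^2:=x^{\mathrm T}Bx$. (A constant term in $\Phi$ cancels in the subproblem.) For a nonsingular matrix $C$, replacing $B$, $F$, and $u$ by $C^{\mathrm T}BC$, $C^{\mathrm T}F(C\,\cdot)$, and $u(C\,\cdot)$ merely expresses the algorithm in other coordinates, and it preserves the angles. We may thus work in *normalized coordinates*, where $B+B^{\mathrm T}=2I$. Then $B$ is normal, with eigenvalues $1+i\tau_j$. It is $\theta_\Phi$-sectorial if and only if $|\tau_j|\le\tan\theta_\Phi$ for all $j$, and in that case $\|B\|\le1/\cos\theta_\Phi$.

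For $\vartheta\in[0,\pi/2)$ and $\mu\in\mathbb C$, define

$$\lambda_\vartheta(\mu):=\min_\pm\operatorname{Re}(e^{\pm i\vartheta}\mu)=\cos\vartheta\operatorname{Re}\mu-\sin\vartheta\,|\operatorname{Im}\mu|=|\mu|\cos(\vartheta+|\arg\mu|).$$

This function is positively homogeneous, superadditive, invariant under conjugation, and bounded below by $-|\mu|$. It is nonnegative exactly on $\Sigma_{\pi/2-\vartheta}$.

Finally, $S$ is the $N\times N$ shift, $(S\mathbf v)^t=v^{t-1}$ with $v^0:=0$. For a function $\varphi$ analytic near zero, $\varphi(S)$ is the lower triangular Toeplitz matrix of its Taylor coefficients.

Section 3 establishes the basic inequalities and defines the step length rules. Section 4 contains the convergence results and the lower bounds. Section 5 gives applications and comparisons.

## 3. Preliminaries.

**3.1. Analysis of the angle.** Let $Q$ be dominant, with row sums $r_t$ and column sums $c_t$. Then

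$$(Q\mathbf v)^t=r_tv^t+\sum_{s\ne t}|Q_{ts}|(v^t-v^s).\tag{2}$$

If $Q$ is also symmetric, it follows that

$$\langle\mathbf p,Q\mathbf v\rangle=\sum_tr_t(p^t)^{\mathrm T}v^t+\sum_{s<t}|Q_{ts}|(p^t-p^s)^{\mathrm T}(v^t-v^s).\tag{3}$$

Applying (3) to the symmetric part shows that every dominant matrix is $\pi/2$-sectorial. Moreover, for any dominant $Q$, if $\xi^t\in\partial u(y^t)$ and $z\in\operatorname{dom}u$, then (2) and the subgradient inequality give

$$\langle\boldsymbol\xi,Q(\mathbf y-z)\rangle\ge\sum_{t,s}Q_{ts}[u(y^s)-u(z)]=\sum_sc_s[u(y^s)-u(z)].\tag{4}$$

LEMMA 3.1 (calculus of angles). *Let $\Pi:\Re^n\mapsto\Re^n$ be continuous.*

(a) *$\Pi$ has angle at most $\pi/2$ if and only if it is monotone. It has angle zero if and only if it is the gradient of a convex function.*

(b) *Having angle at most $\vartheta$ is preserved by sums, nonnegative multiples, pointwise limits, and the operation $\Pi\mapsto A^{\mathrm T}\Pi(A\,\cdot+b)$, where $A$ may be rectangular.*

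(c) *If $\Pi$ is strongly monotone and Lipschitz continuous, then it has angle at most $\arccos(m_\Pi/M_\Pi)$.*

(d) *An affine mapping $\Pi(x)=Ax+b$ has angle at most $\vartheta$ if and only if $A$ is $\vartheta$-sectorial.*

*Proof.*

(a) A $0$-sectorial matrix is symmetric, so monotonicity implies (1) by (3). The choice $Q=(1)$ gives the converse.

If $\Pi=\nabla f$ with $f$ convex, apply (4) to the function $f-\nabla f(z)^{\mathrm T}(\cdot)$, which is minimized at $z$. Conversely, (1) with $Q=I-S$ states that $\Pi$ is cyclically monotone. By [Roc70, Thm. 24.8] and continuity, $\Pi$ is then the gradient of a convex function.

(b) This is immediate from (1).

(c) Write $m:=m_\Pi$ and $M:=M_\Pi$. The mapping $R(x):=\Pi(x)-mx$ is monotone, and it is Lipschitz continuous with modulus $\sqrt{M^2-m^2}$. If $m=M$, then $R$ is constant and (a) applies.

Otherwise, let $Q$ be dominant and $\phi$-sectorial, where $\tan\phi=m/\sqrt{M^2-m^2}$. Denote its symmetric and skew parts by $Q_+$ and $Q_-$. Testing sectoriality with $\zeta=a+ib$ gives

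$$2|a^{\mathrm T}Q_-b|\le\tan\phi\,(a^{\mathrm T}Q_+a+b^{\mathrm T}Q_+b).$$

Summing over coordinates and optimizing the relative scale of $a$ and $b$, we obtain

$$|\langle\mathbf p,Q_-\mathbf v\rangle|\le\tan\phi\,\langle\mathbf p,Q_+\mathbf p\rangle^{1/2}\langle\mathbf v,Q_+\mathbf v\rangle^{1/2}.$$

Take $\mathbf v:=\mathbf x-z$ and $\mathbf p:=R(\mathbf x)-R(z)$. By (3),

$$\langle\mathbf p,Q_+\mathbf v\rangle\ge0,\qquad\langle\mathbf p,Q_+\mathbf p\rangle\le(M^2-m^2)\langle\mathbf v,Q_+\mathbf v\rangle.$$

Hence $\langle\mathbf p,Q\mathbf v\rangle\ge-m\langle\mathbf v,Q\mathbf v\rangle$, which is (1).

(d) By (a), we may assume that $0<\vartheta<\pi/2$. Let $A$ be $\vartheta$-sectorial. By (b), we may add a small multiple of $I$ and pass to coordinates in which $A+A^{\mathrm T}=2I$. Then $m_\Pi=1$ and $M_\Pi\le1/\cos\vartheta$, so (c) applies.

For the converse, let $P$ be the cyclic shift of order $k\ge\pi/\vartheta$, and let $c:=\cot\vartheta\tan(\pi/k)\in(0,1]$. The matrix

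$$Q:=I-\tfrac{1+c}{2}P-\tfrac{1-c}{2}P^{\mathrm T}$$

is dominant and normal. Its eigenvalues $\mu_\tau=1-\cos\tau+ic\sin\tau$, $\tau\in2\pi\mathbb Z/k$, lie in $\Sigma_{\pi/2-\vartheta}$, and they lie on its two boundary rays for $\tau=\pm2\pi/k$. For these two values and $v\in\mathbb C^n$, put $x^s:=\operatorname{Re}(e^{i\tau s}v)$ and $z:=0$ in (1). This gives $\operatorname{Re}(\bar\mu_\tau v^*Av)\ge0$ for both signs, that is, $v^*Av\in\Sigma_\vartheta$. □

The next lemma is a form of von Neumann's inequality for contractions.

LEMMA 3.2 (weighted Toeplitz matrices). *Let $\varrho\in[0,1]$, and let $W=\operatorname{diag}(w_1,\dots,w_N)$ have positive entries with $w_{t-1}\le\varrho^2w_t$ for $2\le t\le N$. Let $\varphi$ and $\psi$ be analytic in the open unit disc, and suppose that $\lambda_\vartheta(\varphi(\omega))\ge\operatorname{Re}\psi(\omega)$ at all its points with $|\omega|\le\varrho$. Then*

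$$\lambda_\vartheta(\zeta^*\varphi(S)W\zeta)\ge\operatorname{Re}\,\zeta^*\psi(S)W\zeta\qquad\forall\zeta\in\mathbb C^N.$$

*Proof.* The matrix $C:=W^{-1/2}SW^{1/2}$ is nilpotent and has norm at most $\varrho$. Also, $\chi(S)W=W^{1/2}\chi(C)W^{1/2}$ for every analytic $\chi$. Taking $\chi:=e^{\pm i\vartheta}\varphi-\psi$, it suffices to show that $\operatorname{Re}\chi\ge0$ on the disc of radius $\varrho$ implies $\operatorname{Re}\,\zeta^*\chi(C)\zeta\ge0$.

This is trivial if $\varrho=0$. Otherwise, the Herglotz representation reduces it to the functions $\chi(\omega)=(\mu+\omega)/(\mu-\omega)$ with $|\mu|=\varrho$. Writing $\zeta=(\mu I-C)\eta$, we then find

$$\operatorname{Re}\,\zeta^*\chi(C)\zeta=\varrho^2\|\eta\|^2-\|C\eta\|^2\ge0.\qquad\square$$

**3.2. Analysis of the search directions.** The following inequality replaces the descent property. It concerns a whole run of the algorithm rather than one iteration.

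LEMMA 3.3 (basic inequality). *Let $Q$ be dominant, with positive diagonal part $D$ and column sums $c_s$. Suppose that, for some $\epsilon>0$,*

$$\lambda_{\theta_F}(\zeta^*Q\zeta)\ge\epsilon\|D^{-1/2}Q\zeta\|^2\qquad\forall\zeta\in\mathbb C^N.\tag{5}$$

*Let $K\ge\max\{1,\,1/(4\epsilon\cos\theta_F)\}$. Then, for arbitrary points $x^t$, with $y^t:=Y(x^t)$ and $d^t:=y^t-x^t$, and for every $z\in\operatorname{dom}u$,*

$$\sum_sc_sG(y^s,z)\le-\langle\Phi(\mathbf y)-\Phi(\mathbf x),Q(\mathbf y-z)\rangle+K\langle F(\mathbf y)-F(\mathbf x),D\mathbf d\rangle.\tag{6}$$

*Proof.* Consider the matrix

$$\widehat Q:=\begin{pmatrix}KD&Q-KD\\-KD&KD\end{pmatrix}.$$

Since $K\ge1$, its off-diagonal entries are nonpositive. Its row and column sums are those of $Q$, together with zeros. Hence it is dominant.

Its quadratic form at a complex vector $(\eta,\zeta)$ is

$$\zeta^*Q\zeta+(\eta-\zeta)^*Q\zeta+K\|D^{1/2}(\eta-\zeta)\|^2.$$

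With $a:=\|D^{-1/2}Q\zeta\|$ and $b:=\|D^{1/2}(\eta-\zeta)\|$, the value of $\lambda_{\theta_F}$ at this number is at least

$$\epsilon a^2-ab+K\cos\theta_F\,b^2\ge0.$$

Thus $\widehat Q$ is $(\pi/2-\theta_F)$-sectorial. Applying (1) to $F$, $\widehat Q$, and the $2N$ points $(\mathbf x,\mathbf y)$ gives

$$\langle F(\mathbf x),Q(\mathbf y-z)\rangle+K\langle F(\mathbf y)-F(\mathbf x),D\mathbf d\rangle\ge\sum_sc_sF(z)^{\mathrm T}(y^s-z).$$

Adding (4), with $\xi^t:=\Phi(x^t)-\Phi(y^t)-F(x^t)\in\partial u(y^t)$, proves (6). □

**3.3. Step length rules.**

DEFINITION 3.4 (unit steps).

(U) *Let $\ell_{t,s}:=1$, so that $x^{t+1}=Y(x^t)$.*

For the second rule, let $a_k(\nu):=\prod_{j=1}^k(j+\nu-1)/j$ denote the Taylor coefficients of $(1-\omega)^{-\nu}$. Define

$$h_\nu(\omega):=\frac{1+(1-\omega)^{-\nu}}2=\sum_{k\ge0}h_{\nu,k}\,\omega^k,\qquad w_t:=\sum_{s=1}^th_{\beta,t-s}\,s^2.$$

The coefficients of the product $h_\alpha h_\beta$ are $g_0=1$ and

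$$g_k=\tfrac14\,[a_k(\alpha)+a_k(\beta)+a_k(\gamma)],\qquad k\ge1.$$

DEFINITION 3.5 (steps with memory).

(M) *Let $\ell_{t,s}:=g_{t-s}\,w_s/w_t$. After $N$ subproblems, report*

$$\overline y^N:=x^1+\Big(\sum_{t=1}^Nt^2\Big)^{-1}\sum_{1\le s\le t\le N}h_{\alpha,t-s}\,w_s\,d^s.$$

*Remark* 3.1. The rule depends only on the two angle bounds, and $N$ need not be fixed in advance. The coefficient $g_k$ is of order $k^{\gamma-1}$. Apart from the damping factor $w_s/w_t$, old steps are therefore extended when $\theta<\pi/2$ and withdrawn when $\theta>\pi/2$. The numbers $a_k(\nu)$ are the weights of discrete fractional integration [Lub86]. The underlying fact that a fractional power shrinks the sector of an accretive operator goes back to Kato [Kat61]. □

LEMMA 3.6 (properties of Rule M). *Let $W:=\operatorname{diag}(w_1,\dots,w_N)$ and $Q:=h_\beta(S)^{-1}W$.*

(a) *The numbers $\rho_t:=t^2/w_t$ are nonincreasing, and $\rho_t\le12t^{-\beta}$. In particular, $w_{t-1}\le(1-1/N)^2w_t$ for $2\le t\le N$.*

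(b) *$Q$ is dominant, has diagonal part $W$ and row sums $r_t=t^2$, and satisfies (5) with $\epsilon=\frac12\cos\theta_F$.*

(c) *Under Rule M,*

$$Q(\mathbf y-x^1)=h_\alpha(S)W\mathbf d,\qquad\overline y^N=\frac{\sum_sc_sy^s}{\sum_sc_s}\in\operatorname{dom}u.\tag{7}$$

*Proof.*

(a) The quotient $w_t/t^2=\sum_{k<t}h_{\beta,k}(1-k/t)^2$ is nondecreasing in $t$. Since $h_{\beta,k}\ge a_k(\beta)/2$ and $s^2\ge a_{s-1}(3)$,

$$w_t\ge\frac{a_{t-1}(\beta+3)}2=\frac{t(t+1)}4\prod_{j=1}^{t-1}\Big(1+\frac\beta{j+2}\Big)\ge\frac{t^2}4\Big(\frac{t+2}3\Big)^\beta\ge\frac{t^{2+\beta}}{12}.$$

Here we used $1+\beta v\ge(1+v)^\beta$ for $v\ge0$.

(b) The series $p(\omega):=1-(1-\omega)^\beta$ has no constant term, and its coefficients are nonnegative with sum one. Since

$$\frac1{h_\beta}=1-\sum_{j\ge1}(p/2)^j,$$

the series $1/h_\beta$ has constant term one, and its remaining coefficients are nonpositive with sum $-1$. Hence $Q$ has diagonal part $W$, nonpositive off-diagonal entries, and nonnegative column sums. Its row sums are $t^2$ by the definition of $w_t$.

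Given $\zeta$, let $\eta:=W^{-1}Q\zeta$. Then $\zeta^*Q\zeta$ is the conjugate of $\eta^*h_\beta(S)W\eta$. In the unit disc, $(1-\omega)^{-\beta}\in\Sigma_{\pi/2-\theta_F}$, so $\lambda_{\theta_F}(h_\beta(\omega))\ge\frac12\cos\theta_F$. Lemma 3.2 now yields

$$\lambda_{\theta_F}(\zeta^*Q\zeta)\ge\tfrac12\cos\theta_F\,\eta^*W\eta,$$

which is (5).

(c) Since $y^t=x^t+d^t$ and $g_0=1$, Rule M states that $W(\mathbf y-x^1)=h_\beta(S)h_\alpha(S)W\mathbf d$. This is the first identity. Summing it over $t$ gives the second, because $\sum_sc_s=\sum_tr_t$. □

## 4. Convergence results.

**4.1. The classical method.** In the first theorem, both mappings may be nonlinear.

THEOREM 4.1 (convergence under Rule U). *Let $\Phi$ be Lipschitz continuous, and suppose that*

$$\theta_\Phi+\theta_F<\pi/2.$$

*Put $\delta:=1/2-\theta/\pi$, and assume that $\delta^3\Phi-F$ is monotone. Let Rule U be used from any starting point.*

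(a) *For every $x^*\in\Omega$ and $N\ge1$,*

$$\sum_{t=1}^N\|d^t\|^2\le\Big(\frac{4M_\Phi}{\delta m_\Phi}\Big)^2\|x^1-x^*\|^2\sum_{t=1}^Nt^{-2\delta}.$$

*In particular, $\liminf_{t\to\infty}\|d^t\|=0$.*

(b) *If $\{x^t\}$ is bounded, as it is when $\operatorname{dom}u$ is bounded, then $\sum_t\|d^t\|^2<\infty$ and all accumulation points of $\{x^t\}$ belong to $\Omega$.*

(c) *If $F$ is strongly monotone and Lipschitz continuous, then $\{x^t\}$ converges R-linearly to the solution. The rate depends only on $\delta$ and the moduli of $\Phi$ and $F$.*

*Proof.* Since $2\delta=\alpha+\beta-1$, the number

$$b:=\beta-\delta=1-\alpha+\delta$$

lies in $[\delta,1-\delta]$. It satisfies

$$\theta_F+b\pi/2=\theta_\Phi+(1-b)\pi/2=(1-\delta)\pi/2.$$

Using $|1-\omega|\le2$ and $\sin(\delta\pi/2)\ge\delta$, we obtain, for $|\omega|<1$,

$$\lambda_{\theta_F}\big((1-\omega)^{-b}\big)\ge\delta/2,\qquad\lambda_{\theta_\Phi}\big((1-\omega)^{b-1}\big)\ge\delta/2.\tag{8}$$

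Let $Q:=(I-S)^b$. After the constant term one, the coefficients of $(1-\omega)^b$ are negative and increasing, with sum $-1$. Thus $Q$ is dominant with unit diagonal. Its row sums

$$r_t=\prod_{k=1}^{t-1}(1-b/k)\le t^{-b}\le t^{-\delta}$$

are positive and decrease from $r_1=1$.

With $\eta:=Q\zeta$, the number $\zeta^*Q\zeta$ is the conjugate of $\eta^*(I-S)^{-b}\eta$. By (8) and Lemma 3.2 with $W=I$, condition (5) holds with $\epsilon=\delta/2$. Since $\cos\theta_F\ge\beta\ge2\delta$ and $\delta\le1/2$, Lemma 3.3 applies with $K:=1/(4\delta^2)$.

We next apply Definition 2.1 to $\Phi$. Put

$$q(\omega):=(1-\omega)^b-\tfrac\delta2(1-\omega)=\sum_kq_k\omega^k,\qquad\widetilde Q:=(I-S)^{\mathrm T}q(S).$$

The coefficients sum to zero, $q_0>0$, and

$$q_1=-b+\delta/2\le-b/2\le q_2\le q_3\le\dots\le0.$$

With $q_k:=0$ for $k<0$, the entries of $\widetilde Q$ are $q_{t-s}-q_{t+1-s}$ in row $t<N$, and $q_{N-s}$ in row $N$. The off-diagonal entries are therefore nonpositive. The row sums are $-q_t$ for $t<N$, and $\sum_{k<N}q_k$ for $t=N$. The column sums are $q_0,0,\dots,0$. Hence $\widetilde Q$ is dominant.

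With $\eta:=(I-S)\zeta$, we have

$$\zeta^*\widetilde Q\zeta=\eta^*\big[(I-S)^{b-1}-\tfrac\delta2I\big]\eta.$$

By (8) and Lemma 3.2, $\widetilde Q$ is $(\pi/2-\theta_\Phi)$-sectorial.

Since $y^t=x^{t+1}$, the matrix $I-S$ maps $\mathbf y-x^1$ to $\mathbf d$, and it maps $\Phi(\mathbf y)-\Phi(x^1)$ to $\Phi(\mathbf y)-\Phi(\mathbf x)$. Thus (1), for $\Phi$, $\widetilde Q$, $\mathbf y$, and the base point $x^1$, reads

$$\langle\Phi(\mathbf y)-\Phi(\mathbf x),Q(\mathbf y-x^1)\rangle\ge\tfrac\delta2E,\qquad E:=\langle\Phi(\mathbf y)-\Phi(\mathbf x),\mathbf d\rangle.$$

Now take $z=x^*$ in (6). The left-hand side is nonnegative, and the last term is at most $K\delta^3E=\delta E/4$. Consequently,

$$\frac{\delta m_\Phi}4\sum_{t=1}^N\|d^t\|^2\le\frac\delta4E\le\sum_{t=1}^Nr_t[\Phi(x^{t+1})-\Phi(x^t)]^{\mathrm T}(x^*-x^1).\tag{9}$$

(a) Apply the Lipschitz bound and the Cauchy–Schwarz inequality to (9).

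(b) By summation by parts, $\sum_{t\le N}r_t[\Phi(x^{t+1})-\Phi(x^t)]$ is a convex combination of the vectors $\Phi(x^{t+1})-\Phi(x^1)$. The right-hand side of (9) is thus bounded independently of $N$. Hence $\sum_t\|d^t\|^2<\infty$. Since $\partial u$ has a closed graph, we may pass to the limit in $[\mathrm{GE}_\Phi]$ along any convergent subsequence.

(c) Monotonicity of $\partial u$ gives

$$[F(x^t)+\Phi(y^t)-\Phi(x^t)-F(x^*)]^{\mathrm T}(y^t-x^*)\le0.$$

With $e_t:=\|x^t-x^*\|$, it follows that $m_Fe_{t+1}\le(M_\Phi+M_F)\|d^t\|$. Apply (a) to the run starting at $x^s$. Since $\sum_{t\le N}t^{-2\delta}=o(N)$, there is an $N$, depending only on $\delta$ and the moduli, such that

$$\sum_{t=s+1}^{s+N}e_t^2\le\frac N4e_s^2\qquad\forall s\ge1.$$

Among these $N$ errors, one is at most $e_s/2$, and none exceeds $\sqrt N\,e_s$. Iterating this observation gives

$$e_t\le\sqrt N\,2^{-\lfloor(t-1)/N\rfloor}e_1.\qquad\square$$

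The threshold cannot be improved for any asymmetric affine $\Phi$.

THEOREM 4.2 (sharpness of the criterion). *Let $\Phi(x)=Bx$, where $B$ is positive definite and not symmetric, and let $\theta_\Phi$ be the least angle for which $B$ is sectorial. Let $\pi/2-\theta_\Phi\le\theta_F<\pi/2$. There is a positive definite, $\theta_F$-sectorial matrix $A$ with the following property. For $u\equiv0$, $F(x)=cAx$ with any $c>0$, and any step lengths $\ell_t\ge0$, the iterates $x^{t+1}=x^t+\ell_td^t$ stay bounded away from the solution, unless $x^1$ lies in a fixed subspace of codimension two.*

*Proof.* In normalized coordinates there is a plane, which we identify with $\mathbb C$, on which $B$ acts as multiplication by $e^{i\theta_\Phi}/\cos\theta_\Phi$. Its orthogonal complement is also invariant under $B$. Let $A$ act as $e^{-i\theta_F}$ on the plane and as the identity on the complement.

The solution is zero. Each iteration multiplies the component of $x^t$ in the plane by $1-c\,\ell_t\cos\theta_\Phi\,e^{-i\theta}$. This number has modulus at least one, since $\cos\theta\le0$. □

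**4.2. The method with memory.** The next theorem does not require $\theta<\pi/2$.

THEOREM 4.3 (convergence under Rule M). *Let $\Phi(x)=Bx$, where $B$ is positive definite and $\theta_\Phi$-sectorial, and let $F$ have angle at most $\theta_F$, with $\theta_\Phi,\theta_F<\pi/2$. Assume that*

$$\tfrac12\cos^2\theta_F\,\Phi-F\quad\text{is monotone}.\tag{10}$$

*Then, under Rule M, for every $N\ge1$ and $z\in\operatorname{dom}u$,*

$$G(\overline y^N,z)\le\frac{144}{\cos^2\theta_\Phi}\cdot\frac{\|z-x^1\|_B^2}{N^{\,2-2(\theta_\Phi+\theta_F)/\pi}}.\tag{11}$$

*Proof.* We use normalized coordinates. By Lemma 3.6(b), Lemma 3.3 applies to $Q=h_\beta(S)^{-1}W$ with $K:=1/\cos^2\theta_F$. From (6), (7), and (10),

$$\sum_sc_sG(y^s,z)\le-\langle\Phi(\mathbf d),h_\alpha(S)W\mathbf d\rangle+\frac12\sum_tw_t\|d^t\|^2+\frac{\|z-x^1\|}{\cos\theta_\Phi}\Big\|\sum_tt^2d^t\Big\|.\tag{12}$$

We show that the first term on the right controls the other two.

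Let $|\omega|\le1-1/N$ and $\mu:=(1-\omega)^{-1}$. Then $|\mu|\le N$ and $\operatorname{Re}\mu>0$. Concavity of the sine gives

$$\lambda_{\theta_\Phi}(\mu^\alpha)=|\mu|^\alpha\sin\big(\alpha(\pi/2-|\arg\mu|)\big)\ge\alpha|\mu|^{\alpha-1}\operatorname{Re}\mu\ge\alpha N^{\alpha-1}\operatorname{Re}\mu.$$

Since $\cos\theta_\Phi=\sin(\alpha\pi/2)\le2\alpha$, it follows that

$$\lambda_{\theta_\Phi}(h_\alpha(\omega))\ge\cos\theta_\Phi\operatorname{Re}\psi(\omega),\qquad\psi(\omega):=\frac12+\frac{N^{\alpha-1}}{4(1-\omega)}.\tag{13}$$

Expand each $d^t$ in an orthonormal complex eigenbasis of $B$. Let $\zeta_j\in\mathbb C^N$ collect the coefficients along the $j$th eigenvector, whose eigenvalue is $1+i\tau_j$. Using $|\tau_j|\le\tan\theta_\Phi$, and then (13) with Lemmas 3.2 and 3.6(a), we obtain

$$\begin{aligned}\langle\Phi(\mathbf d),h_\alpha(S)W\mathbf d\rangle&=\sum_j\operatorname{Re}\big[(1-i\tau_j)\,\zeta_j^*h_\alpha(S)W\zeta_j\big]\\&\ge\frac1{\cos\theta_\Phi}\sum_j\lambda_{\theta_\Phi}\big(\zeta_j^*h_\alpha(S)W\zeta_j\big)\\&\ge\langle\mathbf d,\psi(S)W\mathbf d\rangle.\end{aligned}$$

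Let $\sigma^t:=\sum_{s\le t}w_sd^s$, with $\sigma^0:=0$. Define the positive numbers $\Delta_t:=1/w_t-1/w_{t+1}$ for $t<N$ and $\Delta_N:=1/w_N$, and put

$$V:=\sum_{t=1}^N\Delta_t\|\sigma^t\|^2.$$

Then

$$\langle\mathbf d,(I-S)^{-1}W\mathbf d\rangle=\sum_t\frac{(\sigma^t-\sigma^{t-1})^{\mathrm T}\sigma^t}{w_t}\ge\sum_t\frac{\|\sigma^t\|^2-\|\sigma^{t-1}\|^2}{2w_t}=\frac V2.$$

Therefore

$$\langle\Phi(\mathbf d),h_\alpha(S)W\mathbf d\rangle\ge\frac12\sum_tw_t\|d^t\|^2+\frac{N^{\alpha-1}}8V.\tag{14}$$

For the last term of (12), use $\rho_t=t^2/w_t$ for $t\le N$, and set $\rho_{N+1}:=0$. By Lemma 3.6(a), $0\le\rho_t-\rho_{t+1}\le t^2\Delta_t$. Summation by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\Big\|\sum_tt^2d^t\Big\|^2&=\Big\|\sum_t(\rho_t-\rho_{t+1})\sigma^t\Big\|^2\le V\sum_tt^2(\rho_t-\rho_{t+1})\\&=V\sum_t(2t-1)\rho_t\le24N^{2-\beta}V.\end{aligned}\tag{15}$$

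Insert (14) and (15) into (12), and maximize over $V\ge0$:

$$\sum_sc_sG(y^s,z)\le-\frac{N^{\alpha-1}}8V+\frac{\|z-x^1\|}{\cos\theta_\Phi}\sqrt{24N^{2-\beta}V}\le\frac{48N^{3-\gamma}\|z-x^1\|^2}{\cos^2\theta_\Phi}.$$

Finally, $\sum_sc_s=\sum_tt^2\ge N^3/3$. The convexity of $G(\cdot,z)$ and (7) yield (11). □

**4.3. Linear convergence.** We measure conditioning relative to $\Phi$, by a number $\kappa>0$ such that

$$F-\kappa^{-1}\Phi\quad\text{is monotone}.\tag{16}$$

THEOREM 4.4 (linear convergence with restarts). *Let the assumptions of Theorem 4.3 and (16) hold, and let $x^*$ be the solution. If*

$$N\ge\big(3600\,\kappa/\cos^2\theta_\Phi\big)^{1/\gamma},$$

*then $\|\overline y^N-x^*\|_B\le\frac12\|x^1-x^*\|_B$. Restarting from $\overline y^N$ therefore reduces the error by a factor $\varepsilon\le1/2$ with $O(\kappa^{1/\gamma}\log(1/\varepsilon))$ subproblems. The implied constant depends only on $\theta_\Phi$ and $\theta_F$.*

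*Proof.* Let $e:=\|\overline y^N-x^*\|_B$ and $z:=(\overline y^N+x^*)/2$. By the convexity of $u$, the inclusion $-F(x^*)\in\partial u(x^*)$, and (16),

$$G(\overline y^N,z)\ge F(z)^{\mathrm T}(z-x^*)+u(z)-u(x^*)\ge[F(z)-F(x^*)]^{\mathrm T}(z-x^*)\ge\frac{e^2}{4\kappa}.$$

Comparison with (11) gives $e/2\le\frac15\big(e/2+\|x^1-x^*\|_B\big)$, which is the assertion. □

**4.4. Lower bounds.** By a *subproblem method* we mean any deterministic procedure that evaluates $Y$ at adaptively chosen points and then reports a point. It may know $u$, the angles, $\kappa$, and the norm $\|\cdot\|_B$, but it has no other access to $F$ or $B$. Rule M, with or without restarts, is such a method. Put

$$\kappa_0:=\frac2{\cos^3\theta_F\,\cos\theta_\Phi\,\cos^2(\theta/2)}.$$

THEOREM 4.5 (optimality of the exponent). *Let $\theta_\Phi,\theta_F\in[0,\pi/2)$, $\kappa>\kappa_0$, and $N\ge1$. In every sufficiently large dimension, and for every subproblem method using $N$ evaluations, there is a problem with the following properties. It has $u\equiv0$, an affine $F$, $B+B^{\mathrm T}=2I$, and a solution with $\|x^*\|=1$. It satisfies the assumptions of Theorem 4.3 and (16). The reported point $\hat x$ obeys*

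$$\|\hat x-x^*\|\ge\Big(\frac{1-q}{1+q}\Big)^N,\qquad q:=(\kappa_0/\kappa)^{1/\gamma}.\tag{17}$$

*For the choice $\kappa=\kappa_0(2N+1)^\gamma$, it also obeys*

$$\max_{\|z\|\le2}G(\hat x,z)\ge\frac1{36\,\kappa_0(2N+1)^\gamma}.\tag{18}$$

*Proof.* We construct a set of admissible eigenvalues, bound polynomials on it, and then reduce arbitrary methods to polynomial ones.

(1) *The eigenvalues.* Put

$$a:=\frac1{\kappa\cos\theta_F\cos(\theta/2)},\qquad b:=\tfrac12\cos^2\theta_F\cos\theta_\Phi\cos(\theta/2),$$

so that $a/b=\kappa_0/\kappa<1$. Define the compact set

$$\Lambda:=\Big\{\frac{a+b\omega}{1+\omega}\ \Big|\ \omega\in\Sigma_\theta\Big\}\cup\{b\}.$$

The arguments of the numerator and the denominator both lie between $0$ and $\arg\omega$, so $\Lambda\subseteq\Sigma_\theta$. Moreover,

$$\cos(\theta/2)(a+b|\omega|)\le|a+b\omega|\le a+b|\omega|,$$

and similarly for $1+\omega$. Hence $a\cos(\theta/2)\le|\mu|\le b/\cos(\theta/2)$ for $\mu\in\Lambda$.

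For such a $\mu$, write $\arg\mu=\phi_1+\phi_2$ with $|\phi_1|\le\theta_\Phi$ and $|\phi_2|\le\theta_F$. On $\mathbb C=\Re^2$, define the multiplication operators

$$B_\mu:=\frac{e^{-i\phi_1}}{\cos\phi_1},\qquad A_\mu:=\mu B_\mu=\frac{|\mu|e^{i\phi_2}}{\cos\phi_1}.$$

As real matrices, they are $\theta_\Phi$-sectorial and $\theta_F$-sectorial, respectively. Their symmetric parts are $I$ and $(\operatorname{Re}A_\mu)I$, and

$$\kappa^{-1}\le\operatorname{Re}A_\mu\le\tfrac12\cos^2\theta_F.$$

By Lemma 3.1(d), direct sums of such pairs satisfy all the required conditions.

(2) *Polynomials.* On the complement of $\Lambda$ in the Riemann sphere, $(\mu-a)/(\mu-b)$ takes values in the open sector of half-angle $\pi-\theta=\gamma\pi/2$. The functions

$$\chi(\mu):=\Big(\frac{\mu-a}{\mu-b}\Big)^{1/\gamma},\qquad\Psi:=\frac{1-\chi}{1+\chi}$$

are therefore analytic there, with $|\Psi|<1$, $\Psi(\infty)=0$, and $\Psi(0)=(1-q)/(1+q)$.

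Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $N$ with $p(0)=1$. The maximum principle for $p\Psi^N$ gives

$$\max_\Lambda|p|\ge\Psi(0)^N\qquad\forall p\in\mathcal P.$$

The quadratic forms $p\mapsto|p(\mu)|^2$, $\mu\in\Lambda$, have a compact convex hull in a finite-dimensional space. By the minimax theorem [Roc70, Cor. 37.3.2], there are thus points $\mu_1,\dots,\mu_J\in\Lambda$ and weights $\nu_j\ge0$, with sum one, such that

$$\sum_j\nu_j|p(\mu_j)|^2\ge\Psi(0)^{2N}\qquad\forall p\in\mathcal P.\tag{19}$$

On $E_1:=\mathbb C^J$, regarded as a real space, take

$$B:=\bigoplus_jB_{\mu_j},\qquad A:=\bigoplus_jA_{\mu_j},\qquad x^*:=(\sqrt{\nu_j})_j,\qquad F(x):=A(x-x^*).$$

Then $Y(x)=x-Z(x-x^*)$, where $Z:=\operatorname{diag}(\mu_j)$. Let $\mathcal K_t$ be the real span of $Zx^*,\dots,Z^tx^*$, with $\mathcal K_0:=\{0\}$. The mapping $Y$ takes $\mathcal K_t$ into $\mathcal K_{t+1}$. For $x\in\mathcal K_N$ we have $x^*-x=p(Z)x^*$ with $p\in\mathcal P$, so (19) gives $\|x-x^*\|\ge\Psi(0)^N$.

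(3) *Arbitrary methods.* Add an orthogonal summand $E_2$ of dimension at least $2N+1$, on which $B=I$, $A=aI$, and the solution is zero. The required conditions persist, and $Y$ maps $\mathcal K_t\oplus E_2$ into $\mathcal K_{t+1}\oplus E_2$.

While the method runs, we build a linear isometry $U$ from its space to $E_1\oplus E_2$. After $t$ evaluations, $U$ is defined on the span of all queries and answers so far. This span has dimension at most $2t$, and its image lies in $\mathcal K_t\oplus E_2$.

If the next query $x$ lies outside this span, extend $U$ by mapping the new orthogonal unit direction to a unit vector of $E_2$ orthogonal to the current range. Such a vector exists because $\dim E_2>2N$. Now $Ux\in\mathcal K_t\oplus E_2$, and hence $Y(Ux)\in\mathcal K_{t+1}\oplus E_2$. Extend $U$ by one more dimension, if necessary, so that its range contains $Y(Ux)$, and give the answer $U^{-1}Y(Ux)$.

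Treat $\hat x$ as a final query that receives no answer, and complete $U$ to an orthogonal map. The problem with data $(U^{\mathrm T}AU,\,U^{\mathrm T}BU,\,U^{\mathrm T}x^*)$ produces exactly the answers that were given. Since $U\hat x\in\mathcal K_N\oplus E_2$, (17) follows.

Finally, let $\kappa=\kappa_0(2N+1)^\gamma$. Then (17) gives $e:=\|\hat x-x^*\|\ge(N/(N+1))^N>1/3$. The point $z:=x^*+(\hat x-x^*)/(6e)$ satisfies $\|z\|\le2$, and by (16),

$$G(\hat x,z)\ge\frac1{6\kappa}\Big(e-\frac16\Big)\ge\frac1{36\kappa}.\qquad\square$$

*Remark* 4.1. For $\kappa\ge4\kappa_0$ we have $q\le1/2$, and the right-hand side of (17) is at least $\exp(-3qN)$. Accuracy $\varepsilon$ therefore requires at least $\frac13(\kappa/\kappa_0)^{1/\gamma}\log(1/\varepsilon)$ subproblems, which matches Theorem 4.4.

If $\theta_\Phi=0$, then $B=I$ and $Y(x)=x-F(x)$, so the theorem covers all deterministic methods based on evaluations of $F$. If $\theta_\Phi>0$, it does not cover methods that inspect $B$ or replace it with a symmetric matrix.

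Part (2) of the proof is the classical Bernstein–Walsh argument, and part (3) is a resisting oracle in the manner of [NeY83]. □

## 5. Applications of the convergence analysis.

**5.1. On the complexity of projection methods.** When $B$ is a multiple of the identity, a subproblem consists of one evaluation of $F$ and one proximal step for $u$. The following consequence can be stated without Definition 2.1.

COROLLARY 5.1 (between minimization and monotone problems). *Let $\vartheta\in[0,\pi/2)$, and let $F:\Re^n\mapsto\Re^n$ be Lipschitz continuous, with modulus $M_F>0$, and of the form*

$$F(x)=\nabla f(x)+Ax+\sum_{j=1}^JA_j^{\mathrm T}\Pi_j(A_jx).\tag{20}$$

*Here $f$ is convex and differentiable, $A$ is $\vartheta$-sectorial, and the matrices $A_j$ are arbitrary. Each $\Pi_j$ is strongly monotone and Lipschitz continuous, with $m_{\Pi_j}/M_{\Pi_j}\ge\cos\vartheta$. Use Rule M with $\theta_\Phi=0$, $\theta_F=\vartheta$, and $B=(2M_F/\cos^2\vartheta)I$.*

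(a) *For every $z\in\operatorname{dom}u$,*

$$G(\overline y^N,z)\le\frac{288\,M_F\|z-x^1\|^2}{\cos^2\vartheta\;N^{2-2\vartheta/\pi}}.$$

(b) *If $F$ is strongly monotone, then the restarted method reduces the error by a factor $\varepsilon\le1/2$ in*

$$O\Big((M_F/m_F)^{\pi/(2\pi-2\vartheta)}\log(1/\varepsilon)\Big)$$

*iterations, with a constant that depends only on $\vartheta$.*

(c) *Over this class, with unrestricted dimension, no deterministic method based on evaluations of $F$ improves either exponent.*

*Proof.* By Lemma 3.1, $F$ has angle at most $\vartheta$. Parts (a) and (b) follow from Theorems 4.3 and 4.4. The mappings in Theorem 4.5 have the form (20), which gives (c). □

The method does not use the decomposition (20). In a traffic model, $\nabla f$ may represent separable link costs and $\Pi_j$ the interactions at junction $j$. The exponent is then determined by the worst single junction, however large the network is. For example, if $m_{\Pi_j}/M_{\Pi_j}\ge1/2$ for all $j$ and $A=0$, then the gap is $O(N^{-4/3})$ and the condition number enters with the power $3/4$.

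**5.2. Comparisons with existing results.**

**Application 1.** Let $\Phi$ be a gradient, and let both mappings be strongly monotone and Lipschitz continuous. Then Lemma 3.1 and Theorem 4.1 give convergence of the auxiliary problem principle for small steps [Coh88]. If instead $F$ is a gradient, they give the convex, unit step case of [Pat98, Thm. 4.4(b)] for a fixed $\Phi$. These two results, previously obtained from different merit functions, are the cases $\theta_\Phi=0$ and $\theta_F=0$ of one criterion.

At these two ends the older results are stronger in other respects. They give better step length constants, [Pat98] permits nonconvex $f$ and varying $\Phi$, and [ZhM96] covers all cocoercive $F$.

**Application 2.** Consider a linear complementarity problem with $F(x)=c(Ax+b)$, and the splitting method $\Phi(x)=Bx$, where $A$ and $B$ are positive definite. In normalized coordinates, the contraction argument used in [PaC82, Daf83] requires $\|B-cA\|<1$. If $B$ is not symmetric, this fails for all small $c>0$, because $\|B\|>1$. Other analyses move the asymmetric part of $\Phi$ into the problem, which requires it to be compatible with $F$ [Tse90, ChR97, ReC97]. Still others add a projection after each subproblem [BuC20, Gis21].

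Theorem 4.1 gives linear convergence of the unmodified method, for all small $c$, whenever the sector angles of $A$ and $B$ add up to less than $\pi/2$. Without constraints, this follows from the known fact that these angles add up to a bound on the arguments of the eigenvalues of $B^{-1}A$ [WCK20]. A related principle for feedback systems is developed in [CZC20]. What is new here is that the same threshold governs the CA algorithm with nonlinear mappings and an arbitrary convex term.

**Application 3.** For unconstrained linear equations, optimal iterations have long been derived from conformal maps of a set containing the spectrum [ENV85, Nev93]. This approach was applied to games in [ASM20]. The exponent $\gamma$ is the one suggested by a corner of that set. Spectral arguments do not, however, give global bounds for constrained or nonlinear problems, which is what Theorem 4.3 provides.

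For a given splitting $F=\nabla f+R$, the method of [CLO17] has gap $O(M_{\nabla f}/N^2+M_R/N)$ on a bounded domain. That bound is preferable when $M_R$ is very small. In (20), the asymmetric part may be comparable in norm to $F$, and their bound is then of order $1/N$.

**Application 4.** For the minimization problem of [Pat98] with convex $f$, Theorem 4.3 also bounds objective values. Indeed, convexity gives, for every $v\in\operatorname{dom}u$,

$$T(y^t)-T(v)\le[\Phi(x^t)-\Phi(y^t)]^{\mathrm T}(y^t-v)+[F(y^t)-F(x^t)]^{\mathrm T}d^t.$$

Combine these inequalities using the weights in (2), which add up to $Q_{tt}$. This proves (6) with $K=1$ and with $T(y^s)-T(z)$ in place of $G(y^s,z)$. The rest of the proof is unchanged. Under (10) with $\theta_F=0$, we obtain

$$T(\overline y^N)-\min T\le\frac{144\,\|x^*-x^1\|_B^2}{\cos^2\theta_\Phi\;N^{2-2\theta_\Phi/\pi}}.$$

Thus, when $\nabla f$ is Lipschitz continuous, every positive definite matrix $B$, symmetric or not, yields an exponent greater than one after scaling.

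**5.3. Concluding remarks.** The sum of the two angles decides whether the classical CA algorithm is guaranteed to converge. For affine $\Phi$, it also fixes the best worst-case rate obtainable from the subproblem solutions.

Several restrictions remain. The mapping $\Phi$ is fixed throughout, and Rule M is analyzed only when it is affine. That rule may evaluate $F$ outside $\operatorname{dom}u$, and it stores all directions since the last restart. Our bounds count subproblems, not storage or arithmetic, and we have not optimized their constants. The Frank–Wolfe case $\Phi=0$ is not covered; for recent results on that case with asymmetric costs, see [Hou26, Har26].
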